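\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Mul}{\textsc{Mul}}
\newcommand{\Sin}{\textsc{Sin}}
\newcommand{\E}{\mathbb{E}}

\title{Convexity of Collaboration Games in Multi-Agent Bandits:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit learners who pool their observations define a cooperative game in which each coalition is worth minus its total regret. The main theorem of Krishnamurthy, Agarwal, Subramanian and Nickel (2026) states that, for a common finite action set and a buffered black-box algorithm, this game is convex if the black box has strictly concave regret and the horizon is large enough. We give a self-contained proof of about half a page. It rests on one observation: on every sample path, the coalition's plays are those of a single learner, reordered and with a few entries replaced. The proof uses only $M-1$ second differences of the regret curve, where $M$ is the number of agents, and does not use the original ``logarithmic limitation'' hypothesis. We also clarify what ``large enough'' has to mean, and shorten the proofs of the companion results for heterogeneous agents.
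\end{abstract}

\section{Introduction}

A recommendation platform learns from the feedback on all of its creators' content, so each creator pays for exploration that the others can use. \citet{source} model the creators as bandit agents who may form coalitions to share data. They show that, for identical agents, the resulting game is convex: a newcomer is worth at least as much to a coalition as to any part of it. The Shapley value then divides the total regret so that no group gains by leaving.

In their algorithm, a single-agent learner requests actions and the coalition supplies the rewards. If no stored reward is available for a request, all members play the requested action and the spare rewards are stored. A small run shows why this is easy to analyse.

\begin{example}[Two lists]
Two creators play for three rounds, and the learner's first six requests are
\[
A,\ B,\ A,\ C,\ B,\ A.
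\]
The first, second and fourth requests each trigger a round, while the third and fifth are answered from storage. The creators therefore play $A,A,B,B,C,C$. Up to order, this is the list of requests with its last entry replaced by $C$. The regrets of the two lists differ by at most the cost of one play.
\end{example}

This suggests the question that we answer affirmatively:
\begin{quote}
\centering
\emph{Is a comparison of these two lists enough to prove convexity?}
\end{quote}

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{Fixed Action Sets (Section~\ref{sec:fixed}).}
We prove Theorem~1 of \citet{source} for the same algorithm and instances, under a weaker hypothesis, and for every horizon admitted by the threshold in their proof. No outside result is invoked.

\item \textbf{Heterogeneous Action Sets (Section~\ref{sec:hetero}).}
We obtain their Theorems~2 and~3 together, without the Bondareva--Shapley theorem or any computation of trajectory probabilities.

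\item \textbf{The Horizon Condition (Appendix~\ref{app:assumption}).}
We give conditions under which all large horizons qualify, and show by example that pointwise strict concavity is not such a condition. The main proof does not depend on this appendix.
\end{enumerate}

\subsection{Related Work}

Background on bandits can be found in \citet{ls}, and on convex games in \citet{shapley}.

\paragraph{The Collaboration Game.}
The only earlier proof of the convexity theorem that we know is that of \citet{source}. We keep its overall plan, which is to compare $m$ agents over $T$ rounds with one agent over $mT$ rounds and let curvature absorb the error. We also keep its count of unread rewards.

That proof introduces a third, buffer-based notion of regret and identifies it with single-agent regret through a lemma of \citet{quack}, which it reproves by integrating over histories. It then derives upper and lower bounds separately, passing through the random number of steps completed by the learner. Finally, it compares four arbitrary coalitions and appeals to a lower bound on the second derivative of the regret. Here the auxiliary regret, the integral and the lower bound are not needed. One comparison of two equally long lists gives both bounds, expected regret is evaluated only at deterministic times, and one second difference finishes the argument.

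\paragraph{Queue-Based Reductions.}
Feeding a black-box learner from per-action queues is due to \citet{joulani}. The method was developed by \citet{mandel} and brought to cooperative bandits by \citet{quack}. Two ideas that we use appear in \citet[Lemma~4 and Theorem~6]{joulani}: the learner sees an ordinary bandit, and the run can be prolonged for the sake of the analysis. We justify the first by the standard principle of deferred decisions. The regret comparisons of \citet{joulani} and \citet{quack} are upper bounds, whereas convexity needs both directions.

\section{Setting \& Preliminaries}

\paragraph{Multi-agent bandit problem.}
The agents are $[M]=\{1,\dots,M\}$, with $M\ge2$. In round $t$, agent $a$ picks $x_{a,t}$ from a set $X_{a,t}\subset\mathbb{R}^d$ and receives the reward $\langle\theta^*,x_{a,t}\rangle+\eta_{a,t}$. The parameter $\theta^*$ is unknown. The noises $\eta_{a,t}$ are i.i.d., centred and sub-Gaussian, and are independent of the algorithm's internal randomness.

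\paragraph{Nature of collaboration.}
Members of a coalition $C\subseteq[M]$ see one another's past actions and rewards, and see nothing from outside $C$. Over $T$ rounds, member $a$ has regret
\[
R^C_a=\E\sum_{t=1}^T\Big(\max_{x\in X_{a,t}}\langle\theta^*,x\rangle-\langle\theta^*,x_{a,t}\rangle\Big).
\]

\paragraph{Transferable Utility Game.}
The \emph{collaboration game} has value function $v(C)=-\sum_{a\in C}R^C_a$. It is \emph{convex} if
\begin{equation}\label{eq:convex}
v(S\cup\{a\})-v(S)\le v(Q\cup\{a\})-v(Q)
\qquad\text{whenever } S\subseteq Q\subseteq[M]\setminus\{a\}.
\end{equation}
A payout $p\in\mathbb{R}^M$ is \emph{efficient} if $\sum_a p_a=v([M])$. It is in the \emph{core} if, in addition, $\sum_{a\in C}p_a\ge v(C)$ for every $C$.

\section{Fixed Action Sets}\label{sec:fixed}

Suppose that every $X_{a,t}$ is the same set $X$ of $K$ actions. The \emph{gap} of an action $x$ is $\Delta_x=\max_{x'\in X}\langle\theta^*,x'-x\rangle$, and we put $\Delta=\max_x\Delta_x$. The proof of \citet{source} takes $\Delta\le1$.

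\paragraph{Algorithm description.}
The meta-algorithm \Mul{} runs one copy of a single-agent algorithm \Sin{}, whose choices we call \emph{requests}. It keeps a buffer for each action, initially empty. A round has two parts.
\begin{enumerate}
\item All members of the coalition play the current request and put their rewards in its buffer.
\item While the buffer of the current request is nonempty, one reward is removed from it and handed to \Sin{}, which then makes its next request.
\end{enumerate}
The order of removal is arbitrary but does not look at unread values. The original analysis needs this convention too, when it treats a buffered reward as a fresh sample.

\medskip
Let $R(t)$ be the regret of \Sin{} playing alone for $t$ steps, with $R(0)=0$. For integers $t\ge0$ and $g,h\ge1$, put
\[
R''(t,g,h)=\frac{R(t+g+h)-R(t+g)-R(t+h)+R(t)}{gh}.
\]
The hypothesis of \citet{source} is the following.

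\begin{assumption}\label{as:concave}
There are positive numbers $\upsilon_t$, $c$ and $\varepsilon$ such that, for all $t,g,h$:
\begin{enumerate}
\item \textbf{Strict concavity.} $R''(t,g,h)\le-\upsilon_t$.
\item \textbf{Logarithmic limitation.} $R''(t,g,h)\ge-ct^{-2+\varepsilon}$ when $t\ge1$.
\end{enumerate}
\end{assumption}

Their theorem asserts convexity under this assumption for sufficiently large $T$, and their proof specifies this as $T^2\min_t\upsilon_t\ge4MK$. It is therefore contained in the second sentence of the following statement.

\begin{theorem}\label{thm:main}
For any fixed finite action set and any algorithm \Sin{}, the collaboration game of \Mul{} with horizon $T$ is convex provided that
\begin{equation}\label{eq:curv}
D_m:=2R(mT)-R((m-1)T)-R((m+1)T)\ \ge\ 4mK\Delta
\qquad(1\le m<M).
\end{equation}
In particular, it is convex if \Sin{} satisfies the first part of Assumption~\ref{as:concave} and $T$ is large enough that $T^2\min_{0\le s\le M-2}\upsilon_{sT}\ge4MK\Delta$.
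\end{theorem}

The complete proof follows.

\paragraph{Step 1: Comparing two lists.}

\begin{lemma}\label{lem:lists}
All coalitions of size $m\ge1$ have the same total regret $F(m)$, and
\[
|F(m)-R(mT)|\le(m-1)(K-1)\Delta.
\]
\end{lemma}

\begin{proof}
Let the coalition keep playing after round $T$. Each round answers at least one request, so there is an infinite sequence of requests $z_1,z_2,\dots$.

This sequence has the law of the actions of \Sin{} playing alone. Indeed, \Mul{} never looks at a reward before handing it to \Sin{}. So the internal randomness and the first $\tau-1$ answers determine both $z_\tau$ and the index $(a,t)$ of the reward that answers it, and that index has not been read before. As the noises are i.i.d., the answer is, conditionally on this information, $\langle\theta^*,z_\tau\rangle$ plus a fresh noise.

The coalition plays an action at its $1$st, $(m+1)$st, $(2m+1)$st, \dots{} request. Its plays are thus determined by $m$ and the requests, so its regret depends on the coalition only through $m$.

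When round $T$ ends, one buffer is empty. The others hold at most $m-1$ rewards each, since only empty buffers are refilled and a removal follows at once. So the number $u$ of unread rewards is at most $(m-1)(K-1)$, and the other $mT-u$ rewards have answered $z_1,\dots,z_{mT-u}$. Hence \emph{the coalition's $mT$ plays are, up to order, the list $z_1,\dots,z_{mT}$ with its last $u$ entries replaced}. Each replacement changes the sum of the gaps by at most $\Delta$. The two sums have expectations $F(m)$ and $R(mT)$, which proves the bound.
\end{proof}

\paragraph{Step 2: Taking a second difference.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $F(0)=0$. By Lemma~\ref{lem:lists}, $|F(j)-R(jT)|\le jK\Delta$ for $0\le j\le M$. Thus \eqref{eq:curv} gives, for $1\le m<M$,
\[
2F(m)-F(m-1)-F(m+1)\ \ge\ D_m-\big(2m+(m-1)+(m+1)\big)K\Delta\ \ge\ 0.
\]
So the marginal contribution $v(S\cup\{a\})-v(S)=F(|S|)-F(|S|+1)$ is nondecreasing in $|S|$, which gives \eqref{eq:convex}. The second sentence of the theorem follows because
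\[
D_m=-T^2R''((m-1)T,T,T)\ge T^2\upsilon_{(m-1)T}.\qedhere
\]
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, the Shapley value lies in the core.
\end{corollary}

\begin{proof}
The Shapley value is symmetric and efficient, so it pays each agent $-F(M)/M$. Since $F$ is concave and $F(0)=0$, we have $-mF(M)/M\ge-F(m)$ for $0\le m\le M$.
\end{proof}

\begin{remark}[Reading the assumption]\label{rem:reading}
If Assumption~\ref{as:concave} is imposed for unbounded $g$, no algorithm satisfies it. The increments of $R$ lie in $[0,\Delta]$, so $R''(t,g,1)\ge-\Delta/g$, and this exceeds $-\upsilon_t$ for large $g$. On that reading the original theorem holds vacuously, whatever ``sufficiently large'' means. The assumption has content on the times that matter for the game, $t+g+h\le MT$, and our proof uses it only there. The $\upsilon_t$ then depend on this window, and Appendix~\ref{app:assumption} shows that the threshold on $T$ cannot be discarded.
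\end{remark}

\section{Heterogeneous Action Sets}\label{sec:hetero}

Now let the sets $X_{a,t}$ be arbitrary. For this setting, \citet{source} place two conditions on the multi-agent algorithm.

\begin{assumption}\label{as:anon}
All agents choose their actions by a common rule. Its inputs are the agent's own history, its current action set, and the unlabelled multisets of action--reward pairs produced by the other members in each past round.
\end{assumption}

\begin{assumption}\label{as:mono}
$R^Q_a\le R^S_a$ whenever $a\in S\subseteq Q$.
\end{assumption}

A payout is \emph{symmetric} if relabelling the agents leaves each agent's payment unchanged. It satisfies the \emph{dummy-player axiom} if $p_a=v(\{a\})$ for every agent $a$ such that $v(S\cup\{a\})=v(S)+v(\{a\})$ for all $S\not\ni a$.

\begin{theorem}[{\citealp[Theorems 2 and 3]{source}}]
Under Assumption~\ref{as:mono}, the payout $p_a=-R^{[M]}_a$ is efficient, satisfies the dummy-player axiom, and lies in the core, which is therefore nonempty. Under Assumption~\ref{as:anon}, it is symmetric.
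\end{theorem}

\begin{proof}
Summing $R^{[M]}_a\le R^C_a$ over $a\in C$ gives $\sum_{a\in C}p_a\ge v(C)$, with equality for $C=[M]$. So $p$ is efficient and in the core. As is well known, this already implies the dummy-player axiom: for a dummy $a$,
\[
v(\{a\})\le p_a=v([M])-\sum_{b\ne a}p_b\le v([M])-v([M]\setminus\{a\})=v(\{a\}).
\]
For symmetry, let each agent keep its action sets, its noises and any random seed when it is relabelled. This preserves the joint law of the randomness. By induction on the round, each agent feeds the same inputs to the common rule in both runs, and so plays the same action and receives the same reward. Its regret is unchanged.
\end{proof}

\section{Conclusion}

A coalition running \Mul{} makes the same plays as a single learner, apart from their order and at most $(m-1)(K-1)$ replacements. The game is convex once the second differences of the learner's regret outweigh these replacements. When $R(t)=\beta\log t+O(1)$, the quantities $D_m$ with $m\ge2$ stay bounded, and the unread rewards may matter. Which of the standard logarithmic-regret algorithms give convex games is not settled here.

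\appendix

\section{Bandit Algorithm Assumptions}\label{app:assumption}

This appendix concerns the scope of Theorem~\ref{thm:main} and is not part of its proof. We assume $\Delta>0$, since otherwise $v\equiv0$, and write $\bar\Delta$ for the average gap.

\subsection{When every large horizon qualifies}

\begin{claim}
Condition~\eqref{eq:curv} holds for all sufficiently large $T$ in each of the following cases.
\begin{enumerate}
\item $R(t)=\beta t^\gamma+o(t^\gamma)$, with $\beta>0$ and $0<\gamma<1$.
\item $R''(t,1,1)\le-c(t+1)^{-2+\varepsilon}$ for all $t\ge0$, with $c>0$ and $0<\varepsilon<1$.
\end{enumerate}
\end{claim}

\begin{proof}
In the first case, $D_m/T^\gamma\to\beta\big(2m^\gamma-(m-1)^\gamma-(m+1)^\gamma\big)>0$. In the second, telescoping twice gives
\[
D_m=-\sum_{i,j=0}^{T-1}R''\big((m-1)T+i+j,1,1\big)\ge cT^2(MT)^{-2+\varepsilon}.
\]
In both cases $D_m\to\infty$ for each $m<M$.
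\end{proof}

The first case needs no concavity. For an example, at step $\tau$ explore uniformly with probability $\tau^{-1/2}$, and otherwise play an action with the best mean over the exploration samples. By a Chernoff bound, every action has $\Omega(\sqrt\tau)$ exploration samples, except with probability $e^{-\Omega(\sqrt\tau)}$. The sub-Gaussian tail bound then shows that the greedy choice is suboptimal with probability $e^{-\Omega(\sqrt\tau)}$, which is summable. Hence $R(t)=2\bar\Delta\sqrt t+O(1)$ on every instance, and the game is convex for all large $T$.

\subsection{Why the threshold is needed}

At the end of their proof, \citet{source} use the logarithmic limitation to argue that their threshold can be met. That hypothesis bounds $\upsilon_t$ from above, however, and the threshold needs a bound from below. The algorithm in the next claim satisfies both parts of Assumption~\ref{as:concave} on every finite window, with $c$ independent of the window. Yet its game fails to be convex at arbitrarily large horizons.

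\begin{claim}
There is an algorithm \Sin{} such that, on every instance with $\Delta>0$,
\[
-\Delta\,2^{-t}\le R''(t,g,h)<0\qquad(t\ge0,\ g,h\ge1),
\]
while on one two-action instance $F(2)>2F(1)$ for every $T\equiv2\pmod3$. At these horizons the game is not convex, and for $M=2$ its core is empty.
\end{claim}

\begin{proof}
At the start, \Sin{} selects policy $P$ with probability $4/5$ and policy $L$ otherwise. Both $R$ and $F$ are the corresponding averages over the two policies.

\emph{Policy $P$.} Let $A$ and $B$ be the first two actions in a fixed ordering of $X$. Choose a residue modulo $3$ uniformly. Request $B$ at the steps with that residue and $A$ at all other steps. The expected gap is the same at each step, so $R_P$ is linear.

\emph{Policy $L$.} Request a uniform action $Z$ and observe its reward $Y$. At each step $\tau\ge2$, request $Z$ with probability $(1-2^{1-\tau})\sigma(Y)$, where $\sigma(y)=1/(1+e^{-y})$, and otherwise request a new uniform action. The expected gap at any step $\tau\ge1$ is $\bar\Delta-(1-2^{1-\tau})\kappa$, where
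\[
\kappa=\E\big[\sigma(Y)(\bar\Delta-\Delta_Z)\big]=-\operatorname{Cov}\big(\sigma(Y),\Delta_Z\big).
\]
Clearly $\kappa\le\bar\Delta$, and $\kappa>0$ because $\E[\sigma(Y)\mid Z=x]$ is strictly decreasing in $\Delta_x$. Summing over the steps gives $R_L(t)=(\bar\Delta-\kappa)t+2\kappa(1-2^{-t})$. For the mixture, therefore,
\[
R''(t,g,h)=-\frac{2\kappa}{5}\cdot\frac{2^{-t}(1-2^{-g})(1-2^{-h})}{gh},
\]
which lies in the stated range.

Now take $X=\{A,B\}$ with $\Delta_A=0$ and $\Delta_B=1$, and let $T=3k+2$. Under $P$, the requests repeat one of the blocks $BAA$, $ABA$, $AAB$. A pair of agents plays each action at its odd-numbered requests, so its rounds repeat $BAA$, $ABA$, $ABA$, respectively. In each case $B$ is played in exactly $k+1$ of the first $T$ rounds. Hence
\[
F_P(2)-2F_P(1)=2(k+1)-\tfrac{2T}{3}=\tfrac23.
\]
Under $L$, Lemma~\ref{lem:lists} and $\kappa\le\frac12$ give
\[
F_L(2)-2F_L(1)\ge R_L(2T)-1-2R_L(T)=-2\kappa(1-2^{-T})^2-1\ge-2.
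\]
Thus $F(2)-2F(1)\ge\frac45\cdot\frac23-\frac15\cdot2=\frac2{15}$, so $v(\{1,2\})<v(\{1\})+v(\{2\})$.
\end{proof}

\end{document}
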